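# EXACT SOLUTION OF TWO RANDOM GEOMETRIC MAXIMIZATION PROBLEMS IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

Let $n$ points be drawn independently and uniformly from the unit square. We give algorithms which, with probability $1-O(n^{-s})$ for any fixed $s$, find an exactly maximum Euclidean matching in $O(n\log^3 n)$ operations on real numbers, and an exactly maximum tour in $n^{1+o(1)}$ such operations. We also give a linear-time heuristic whose additive error tends to zero, with the same probability, and we determine both expected optimal values to within $o(1)$.

maximum matching * maximum tour * halving lines * probabilistic analysis

## 1. Introduction

Let $X$ be a set of $n$ points in the Euclidean plane, and give a set $S$ of pairs from $X$ the length

$$L(S)=\sum_{ab\in S}|a-b|. \tag{1.1}$$

The maximum matching problem asks for a longest perfect matching $M_0$ of $X$, where $n$ is even. The maximum tour problem asks for a longest Hamiltonian circuit $T_0$, where $n$ may have either parity.

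General graph algorithms solve the first problem in $O(n^3)$ time. The second is polynomial for each fixed polyhedral norm and NP-hard in Euclidean three-space [1]. Serdyukov [11] obtained asymptotically optimal tours by patching together the edges of a maximum matching. Random points on a line are treated in [4].

We take the points to be independent and uniform in $Q=[-\frac12,\frac12]^2$. For this model Dyer, Frieze and McDiarmid [5] proved that $L(M_0)/n$ and $L(T_0)/2n$ tend almost surely to

$$w^*=\big(\sqrt2+\log(1+\sqrt2)\big)/6\simeq0.3826.$$

They gave linear-time heuristics with additive error $O(n^{1-\alpha})$, for any $\alpha<\frac14$, so that the ratio to the optimum tends to 1. Fekete, Meijer, Rohe and Tietze [8] obtained very good solutions in near-linear time by sorting the points around a centre. Recent work on large matching instances includes [2] and the $O(n\log n)$ heuristic of [12]. We know of no published algorithm proved to find either optimum in almost linear time in this model.

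We show that, with probability $1-O(n^{-s})$, the ratio can be made *equal* to 1 at little extra cost. The time is $O(n\log^3n)$ for matchings (Theorem 3.7) and $n^{1+o(1)}$ for tours (Theorem 5.5). In strictly linear time the additive error can be reduced to $O(n^{-1/8}\log^{3/2}n)$, and the expected optima are $nw^*-\sqrt2/4+o(1)$ and twice this (Theorem 6.1). Time means the number of operations on real numbers, with square roots, the floor function, and trigonometric functions and their inverses at unit cost.

The starting point is that every edge of an optimal solution bisects $X$ to within $O(\log n)$ points. A link between halving lines and pairwise crossing matchings appears in Pach and Solymosi [10]. For tours we also use Serdyukov's patching idea and the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [3].

## 2. Maximum matching

Fix $s\ge2$, let $n$ be large, and put $\lambda=(\log n)/n$. Each constant $C_0,C_1,\dots$ is chosen large in terms of $s$ and its predecessors. We assume, as holds with probability 1, that different pairs from $X$ span lines of different inclinations, all in $(0,\pi)$.

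The *imbalance* $D(\ell)$ of a directed line $\ell$ is the number of points of $X$ strictly to its left minus the number strictly to its right. Let $G$ be the graph on $X$ joining two points when their line has $|D|\le C_1\log n$. The *span* of a point is the smallest interval containing the inclinations of its edges in $G$.

**Matching Algorithm**

*Step A:* List the edges of $G$.

*Step B:* Sort the endpoints of the spans. For each endpoint, form the set of points whose spans contain it. In order, these sets are a path decomposition of $G$.

*Step C:* Use this decomposition to find a longest perfect matching of $G$.

Under point–line duality, the edges of $G$ become vertices on $O(\log n)$ middle levels of an arrangement of $n$ lines. Every vertex on these levels has $|D|\le C_1\log n+2$ and lies on two levels. For Step A we use the result that a level with $m$ vertices can be constructed in $O((n+m)\log^2n)$ time [7].

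For Step C we use [9, Lemma 1 and Theorem 3]. Given a decomposition of width $W$ of a graph with $m$ edges, a maximum-weight perfect matching, if one exists, can be found in $O(W(m+n\log n)\log n)$ time.

## 3. Analysis of the matching algorithm

We show that $G$ contains every optimal solution and that the decomposition has width $O(\log n)$. The argument covers tours as well.

Let $\varepsilon>0$ be a small constant, to be fixed in Lemma 3.5. Until then, only constants in $O_\varepsilon(\cdot)$ may depend on it. Write $N(A)=|X\cap A|$ and $\mu(A)=n\,\mathrm{area}(A\cap Q)$. For $|o|\le\frac14$, the distance $R(o,u)$ from $o$ to the boundary of $Q$ in direction $u$ lies in $[\frac14,1]$ and is Lipschitz in $(o,u)$. Also $R(0,u)=R(0,-u)$.

Given a directed line $\ell$, take coordinates $(x,y)$ with $\ell$ as $x$-axis, centred at its *foot* $o$, the point of $\ell$ nearest 0. There are four wedges $W(\sigma)=\{0<\pm y\le\pm\sigma x\}$ of each slope $\sigma$. Call a point $(\pm r,\pm z)$ of $X$, where $r,z\ge0$, *exceptional* for $\ell$ if

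$$|N(W(\sigma))-\mu(W(\sigma))|>\varepsilon n(z+r\sigma)$$

for one of these wedges and some $\sigma\in\{1/n,2/n,\dots,1\}$.

**Lemma 3.1.** *The following event $A_n$ has probability $1-O(n^{-s})$. Every intersection $A$ of at most four half-planes satisfies*

$$|N(A)-\mu(A)|=O\big(\sqrt{\mu(A)\log n}+\log n\big), \tag{3.1}$$

*and every line through two points of $X$ has $O_\varepsilon(\log n)$ exceptional points.*

**Proof.** By rounding coefficients, each $A\cap Q$ can be sandwiched between two members of a fixed family of $n^{O(1)}$ polygons, with areas differing by $O(1/n)$. Bernstein's inequality and a union bound give (3.1).

For the second assertion, condition on the two points and fix one of the four families of wedges. Put $J=\lceil\log_2n\rceil$. Divide the slopes into blocks $0,\dots,J$, with block $j$ ending at $2^j/n$. Let $Z_j$ be the largest absolute change in $N(W(\sigma))-\mu(W(\sigma))$ from the start of block $j$ to a slope in that block. Put $V_j=\min(Z_j,2^{-j}Z_j^2)$.

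Suppose first that the other points form a Poisson process of intensity $n$ on $Q$. Then the $V_j$ are independent. Block $j$ has mean count at most $2^j$, so the maximal form of Bernstein's inequality gives $\Pr(V_j\ge v)\le2e^{-v/3}$, whence $\mathbb E e^{V_j/6}\le3$. Thus $\sum V_j=O(\log n)$ except with probability $n^{-s-3}$. Conditioning the process to have $n-2$ points multiplies this probability by $O(\sqrt n)$.

If $\sigma\ge1/n$ is in block $i$, then $\sum_{j\le i}2^j\le4n\sigma$. A point made exceptional by this family therefore satisfies

$$nz<g(r):=\varepsilon^{-1}\sum_j\max(0,\,Z_j-\varepsilon r2^{j-2}).$$

The function $g$ is nonincreasing, and $\int_0^1g\le2\varepsilon^{-2}\sum V_j$. Hence the integers $m_i=\lceil2^{-i}g(2^{-i})\rceil$, $1\le i\le J$, have sum at most a fixed $m=O_\varepsilon(\log n)$. The points in question lie in

$$\{r\le2^{-J}\}\ \cup\ \bigcup_i\{2^{-i}\le r\le2^{1-i},\ nz\le2^im_i\},$$

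a set with $\mu\le4m+3$. There are at most $2^{m+J}$ possible sets of this form. By the Chernoff bound, all of them contain $O_\varepsilon(\log n)$ points, except with probability $n^{-s-2}$. Now sum over the four families and all pairs of points. ∎

From now on assume $A_n$. The error in (3.1) is at most $\varepsilon\mu(A)+O_\varepsilon(\log n)$, and at most $\frac12\mu(A)$ if $\mu(A)\ge C_0\log n$. Applying (3.1) to the two sides of a line $\ell$ meeting $Q$ gives

$$\operatorname{dist}(0,\ell)=O\big(|D(\ell)|/n+\sqrt\lambda\big). \tag{3.2}$$

Let $\sqrt{C_0\lambda}\le\delta\le\varepsilon^3$ and $\rho=\delta/\varepsilon$. A line is *central* if it passes within $\delta$ of 0. A point $a$ is *outer* if $|a|>\rho$, and *inner* otherwise. On a central line, the *outward ray* at an outer point is the half-line from that point which misses the foot.

**Lemma 3.2.** *Let $\ell$ be a central directed line through two points of $X$, and let $w$ be the length of $\ell\cap Q$. Let $a=(\pm r,z)$, $z>0$, be an outer point of $X$. Let $\ell'$ be a central line through $a$ whose outward ray at $a$ meets $\ell$.*

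(i) *The ray has direction $(\pm1,-\sigma)$, with the same sign as in $a$. Moreover $0<\sigma\le3\varepsilon$, $r\ge\rho/2$ and $z+r\sigma\le3\delta$.*

(ii) *If $a$ is not exceptional for $\ell$, and $\ell'$ is directed by increasing $x$, then*

$$D(\ell)-D(\ell')\ge(2-O(\varepsilon))\,nw(z+r\sigma)-O_\varepsilon(\log n).$$

**Proof.** Let the ray have unit direction $v$ and meet $\ell$ at $b$. Then $\langle b-o,v\rangle\ge\langle a-o,v\rangle\ge\rho-2\delta$, while $o$ is within $2\delta$ of $\ell'$. So both $b-o$ and $a-o$ make an acute angle with $v$ whose tangent is at most $3\varepsilon$. Since $z+r\sigma$ is the intercept of $\ell'$ on the $y$-axis, (i) follows.

Let $\ell''$ be the parallel to $\ell'$ through $o$. The strip between them has $\mu=(1+O(\varepsilon))nw(z+r\sigma)$, and each point inside it contributes 2 to $D(\ell'')-D(\ell')$.

Also $|D(\ell)-D(\ell'')|\le2|N(W)-N(W')|+O(1)$, for two opposite wedges $W,W'$ of slope $\sigma$. Since $R(o,u)-R(o,-u)=O(\delta)$, we have

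$$\mu(W)-\mu(W')=O(n\delta\sigma)=O(\varepsilon nr\sigma).$$

As $a$ is not exceptional, rounding $\sigma$ up and down shows that $|N-\mu|\le\varepsilon n(z+r\sigma)+2$ for both wedges. Applying (3.1) to the strip now gives (ii). ∎

Orient a tour either way, and replace each pair of a matching by two opposite arcs. In either kind of *solution*, each point has one predecessor and one successor. Any arcs $a\to b$ and $c\to d$ of an optimal solution satisfy

$$|a-b|+|c-d|\ge|a-c|+|b-d|. \tag{3.3}$$

Indeed the exchange is feasible if the four points are distinct, and otherwise (3.3) is trivial.

Let $u_a$ and $v_a$ be the unit vectors pointing towards $a$ from its predecessor and its successor respectively. Substituting $|a-c|\ge\langle a-c,u_d\rangle$ and $|d-b|\ge\langle d-b,v_a\rangle$ in (3.3) gives

$$\langle d-a,\,u_d-v_a\rangle\ge0\qquad(a,d\in X). \tag{3.4}$$

Define the *deficit* $\Delta(a,b)=|a|+|b|-|a-b|$. It lies between 0 and $2\min(|a|,|b|)$ and is 2-Lipschitz in each variable. An optimal solution minimizes the total deficit of its arcs, and (3.3) implies

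$$\Delta(a,b)\le\Delta(a,c)+2|d|. \tag{3.5}$$

**Lemma 3.3.** (i) *The lines of all arcs of optimal solutions pass within $o(1)$ of 0, uniformly on $A_n$.*

(ii) *If all arcs of an optimal solution lie on central lines, then the continuation of an arc beyond an outer end is an outward ray.*

**Proof.** (i) Cut the plane into $2\lfloor n^{1/4}\rfloor$ equal sectors at 0. The counts in opposite sectors differ by $O(\sqrt{n\log n})$. As in [5], pair off points of opposite sectors, or alternate between them, and complete the solution arbitrarily. Its total deficit is $o(n)$, so the same holds for an optimal solution.

Fix a small $\eta>0$ and take an arc $a\to b$. The square of side $\eta^2$ centred at $\eta a$ contains at least $\eta^4n/2$ points. One of them, $d$, has an incoming arc $c\to d$ of deficit at most $\eta^2$. The function $t\mapsto\Delta(ta,c)$ is concave on $[0,1]$ and vanishes at 0, so

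$$\eta\Delta(a,c)\le\Delta(\eta a,c)\le3\eta^2.$$

By (3.5), $\Delta(a,b)\le7\eta$. If the line $ab$ is at distance $y$ from 0, then $|a-b|\le\sqrt{|a|^2-y^2}+\sqrt{|b|^2-y^2}$. Hence $y^2\le\Delta(a,b)\le7\eta$.

(ii) Suppose this fails at $a$. Reversing the solution if necessary, let the arc be $a\to b$. Then $|a-b|\le|b|-|a|+\delta$, so $\Delta(a,b)\ge2|a|-\delta$.

Take $d_0\perp a$ with $|d_0|=\rho/4$. By (3.1), some $d\in X$ is within $\delta$ of $d_0$. The line of its incoming arc $c\to d$ passes within $\delta$ of both 0 and $d_0$. The projection of the vector $a$ on this line therefore has length at most $8\varepsilon|a|$, and so $|c-a|\ge|c|-\delta-8\varepsilon|a|$. Now (3.5) gives

$$2|a|-\delta\le(1+8\varepsilon)|a|+\rho/2+3\delta,$$

which is false for $|a|>\rho$ and $\varepsilon<1/24$. ∎

Keep the hypothesis of Lemma 3.3(ii), and let $\ell$ be the directed line of an arc. Call another arc *backward* if its component along $\ell$ is negative, and *forward* otherwise. Let $B_l,B_r$ count the backward arcs lying strictly to the left and right of $\ell$. Define $F_l,F_r$ likewise for forward arcs. Every point is an end of two arcs, so

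$$D(\ell)=B_l+F_l-B_r-F_r+O(1). \tag{3.6}$$

Put $\Phi(\ell)=B_l-F_l-B_r+F_r$. An arc missing $\ell$ has a *near end*, beyond which its continuation meets $\ell$. If that end is outer, Lemma 3.2 applies, with $\ell$ reversed for arcs on the right.

**Lemma 3.4.** *If there are $\nu$ inner points, the values of $\Phi$ on the lines of any two arcs differ by $O(\nu+1)$.*

**Proof.** For a point $\xi$ on none of these lines, give an arc the sign $+1$ if $\xi$ is to its left, and $-1$ otherwise. Let $\Omega(\xi)$ be the sum of the signs minus twice the total winding number of the solution about $\xi$.

When $\xi$ crosses an arc, the two changes cancel. When it crosses a continuation of an arc, $\Omega$ changes by 2. Only the $2\nu$ continuations from inner points can enter the disc $|\xi|<\rho$, so $\Omega$ varies there by at most $4\nu$.

Take $\xi$ very close to the foot of $\ell$. The signs of the arcs crossing the parallel to $\ell$ through $\xi$ sum to twice the winding number. Thus $\Omega(\xi)$ is, to within 4, the sum of the signs of the arcs missing $\ell$. If such an arc has an outer near end, then by Lemma 3.2(i) its line cuts the $y$-axis on the arc's own side of $\ell$. Its sign is then its coefficient in $\Phi$. Hence $\Phi(\ell)=\Omega(\xi)+O(\nu+1)$. ∎

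**Lemma 3.5.** *Every maximum matching and every maximum tour is contained in $G$.*

**Proof.** Let $D^+$ and $D^-$ be the largest and smallest imbalances of the arcs, attained on lines $\ell^+$ and $\ell^-$. Put $K=\max(|D^+|,|D^-|)$, and write $E$ for any term $O(\varepsilon K)+O_\varepsilon(\log n)$.

Take the least $\delta\ge\sqrt{C_0\lambda}$ making the lines of all arcs central. Lemma 3.3 gives $\delta\le\varepsilon^3$, and (3.2) gives $\delta=O(K/n+\sqrt\lambda)$. Thus $n\delta^2=O(\varepsilon^3K+\log n)$, and $\nu\le8n\rho^2\le E$.

Suppose $D^+\ge0$. We count the arcs to the left of $\ell^+$ by their near ends $a=(\pm r,z)$. Inner and exceptional ends account for at most $E$ arcs. By Lemma 3.2(i), each other point is the near end of at most one forward and one backward arc.

For a forward arc, Lemma 3.2 gives $z\le3\delta$ and $nwz\le\frac12(D^+-D^-)+E$. So (3.1) yields

$$F_l\le\tfrac12(D^+-D^-)+E. \tag{3.7}$$

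For a backward arc, $\ell'$ is its line reversed, so $D(\ell')\ge-D^+$. Therefore $z+r\sigma\le H$, where $nwH=D^++E$.

Let $c\to d$ be the arc on $\ell^+$, and let $R$ be the length of the part of $\ell^+\cap Q$ on the same side of the foot as $a$. Put $\phi=\arctan\sigma$. If $a=(r,z)$, then $v_a=(\cos\phi,-\sin\phi)$ and $u_d=(1,0)$, so (3.4) gives

$$z\sin\phi\le(R-r)(1-\cos\phi).$$

If $a=(-r,z)$, the same follows using $u_a$ and $v_c$. Thus $z\le(R-r)\sigma/2$, and consequently

$$r<R,\qquad z\le H\,\frac{R-r}{R+r}.$$

This convex curve lies below its linear interpolant at $r=0,R/2,R$, which has area $\frac5{12}RH$ beneath it. The near ends therefore lie in two triangles and two trapezia of total area $\frac5{12}wH$. By (3.1),

$$B_l\le\tfrac5{12}D^++E. \tag{3.8}$$

By (3.6), $D+\Phi\le2B_l+O(1)$, so

$$\Phi(\ell^+)\le-\tfrac16D^++E. \tag{3.9}$$

Reversing the solution changes the signs of $D$ and $\Phi$, so we may assume $K=D^+$. If $D^-\ge0$, then (3.6)–(3.8) give $K\le\frac{11}{12}K+E$. If $D^-<0$, then (3.9) for the reversed solution gives $\Phi(\ell^-)\ge-E$. Lemma 3.4 and (3.9) then give $K/6\le E$.

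In both cases $K\le O(\varepsilon K)+O_\varepsilon(\log n)$. Fixing $\varepsilon$ small enough, we obtain $K\le C_1\log n$. ∎

Henceforth $\delta$ is a fixed multiple of $\sqrt\lambda$, large enough by (3.2) that all lines with $|D|\le C_1\log n+2$ are central. There are then $O(\log n)$ inner points. For outer $a$, let $I_a$ be the shortest closed interval of directions, modulo $2\pi$, containing the outward rays at $a$ along the lines of its edges in $G$. Its length is at most $2\arcsin\varepsilon$.

**Lemma 3.6.** *Each direction lies in $O(\log n)$ of the intervals $I_a$, and each inclination lies in $O(\log n)$ spans.*

**Proof.** For the first claim it suffices to consider an endpoint $\alpha$ of one of the intervals. This is a direction of the line $\ell$ of some edge. If $a\notin\ell$ and $\alpha\in I_a$, then $a$ has outward rays on both sides of the direction $\alpha$, and one of them meets $\ell$. By Lemma 3.2(ii), $a$ is exceptional for $\ell$ or lies within $O(\lambda)$ of it. There are $O(\log n)$ such points.

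If $\theta$ is in the span of an outer point $a$, then $I_a$ contains one of $0,\theta,\pi,\theta+\pi$. This proves the second claim. ∎

The decomposition in Step B thus has width $O(\log n)$, and $G$ has $O(n\log n)$ edges. The same proof applies with threshold $C_1\log n+2$, so the levels in Step A have $O(n\log n)$ vertices in all. The results quoted in Section 2 now give

**Theorem 3.7.** *For an even number $n$ of independent uniform points in the square, with probability $1-O(n^{-s})$, the Matching Algorithm finds a maximum matching in $O(n\log^3n)$ real operations.*

## 4. Maximum tour

Dynamic programming over the decomposition of Section 2 may have $n^{c}$ states at each step, for a large constant $c$. To reduce this to $n^{o(1)}$ we first delete some edges of $G$.

Let $e_t=(\cos t,\sin t)$ and $e'_t=(-\sin t,\cos t)$. Let $p(t)$ be the median of the numbers $\langle a,e'_t\rangle$, $a\in X$, averaging the middle two when $n$ is even. The *median line* $\ell_t=\{\xi:\langle\xi,e'_t\rangle=p(t)\}$ has $|D|\le2$. The function $p$ is 1-Lipschitz, and $p(t+\pi)=-p(t)$. Define the $2\pi$-periodic functions

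$$h(t)=\int_0^tp,\qquad\psi_a(t)=\langle a,e_t\rangle-h(t).$$

The derivative $\psi'_a(t)$ is the signed distance of $a$ from $\ell_t$, and is 2-Lipschitz in $t$.

Write $\|t-\tau\|$ for distance modulo $2\pi$. Call $\tau$ a *$\kappa$-peak* of a function $\psi$ if

$$\psi(t)\le\psi(\tau)+\kappa\|t-\tau\| \tag{4.1}$$

for all $t$. Put $\kappa=C_2\lambda$, and let $\Gamma$ be the set of multiples of $\pi/n$. A *forest* will mean a union of vertex-disjoint paths.

**Tour Algorithm**

*Step A:* Construct $G$ and $h$.

*Step B:* For each end $a$ of each edge $ab$, let $\tau$ be the direction of $a-b$. Delete the edge if (4.1) fails for $\psi_a$ at some $t\in\Gamma$. Call the remaining graph $G'$.

*Step C:* Start with the empty forest. For each edge of $G'$, in increasing order of inclination $\theta$, do the following.

1. Extend each stored forest both with and without the edge, recording any tour completed.
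2. Keep only forests whose degree vectors belong to the list $\mathcal L(\theta)$ of Lemma 5.4.
3. Thin the forests of each degree vector as described below.

Return the longest tour recorded.

In Step A, the middle levels give $p$, and hence $h$, explicitly in $O(n\log n)$ pieces.

Each test in Step B maximizes a linear function over two consecutive ranges of the points $(e_t,-h(t)\pm\kappa t)\in\mathbb R^3$, $t\in\Gamma\cap[-\pi,3\pi]$. A set of $m$ points in $\mathbb R^3$ can be preprocessed in $O(m\log m)$ time so that a linear function can be maximized over it in $O(\log m)$ time [6]. Doing this for all dyadic ranges makes the cost of Step B $O(n\log^3n)$.

The thinning is that of [3], which we recall. Nonempty forests with the same degree vector have the same set $U$ of path ends. Fix $u\in U$. Give each forest a vector over $GF(2)$, indexed by the subsets of $U$ containing $u$. The entry is 1 when no path has exactly one end in the subset.

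Suppose the degrees of two forests add to 2 at every point, and their union has $j$ cycles. Their vectors then have $2^{j-1}$ common ones, so their scalar product is 1 exactly when the union is a tour.

Scan the forests in decreasing order of length, keeping each whose vector is independent of those already kept. At most $2^{|U|}$ remain, and the work is $2^{O(|U|)}$ per forest. By linearity, anything which completes a discarded forest to a tour also completes a kept forest of at least the same length.

## 5. Analysis of the tour algorithm

We continue to assume $A_n$. By (3.1) and (3.2), a line $\ell$ of direction $t$ and imbalance $O(n\sqrt\lambda)$ satisfies

$$\operatorname{dist}(\ell,\ell_t)=O(|D(\ell)|/n+\lambda). \tag{5.1}$$

In particular, $\psi'_a(\tau)=O(\lambda)$ whenever an edge of $G$ at $a$ has direction $\tau$. Also $p=O(\sqrt\lambda)$.

Rotate $\ell_t$ about its foot through an angle $\phi\in[0,\pi/2]$. The two wedges swept out have $\mu=O(n\phi)$, and these two values differ by $O(n\sqrt\lambda\,\phi)$. So (3.1) and (5.1) give

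$$p(t+\phi)-p(t)\cos\phi=O\big(\sqrt{\lambda\phi}+\lambda\big). \tag{5.2}$$

Suppose $a$ is within $O(\lambda)$ of both $\ell_t$ and $\ell_{t+\phi}$. We have $\langle a,e'_{t+\phi}\rangle=\langle a,e'_t\rangle\cos\phi-\langle a,e_t\rangle\sin\phi$ and $|a|\le|\langle a,e_t\rangle|+O(\sqrt\lambda)$. Hence $|a|\phi=O(\sqrt{\lambda\phi}+\lambda)$, and so

$$\phi=O(\lambda/|a|^2). \tag{5.3}$$

By (3.1), every $\ell_t$ passes within $O(\lambda)$ of some $a\in X$ with $|a|\ge\frac18$. Applying (5.3) to a tour edge at $a$, we see that consecutive edge directions of a maximum tour, modulo $\pi$, differ by $O(\lambda)$.

**Lemma 5.1.** *Let $ab$ be an edge of $G$, and let $\tau$ be the direction of $a-b$.*

(i) *If $ab$ is in a maximum tour, then $\tau$ is a $\kappa$-peak of $\psi_a$. Thus $G'$ contains every maximum tour.*

(ii) *If $ab$ is in $G'$, then $\tau$ is a $2\kappa$-peak of $\psi_a$.*

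**Proof.** (i) The implied constants in this part do not depend on $C_2$. Suppose $\tau$ is not a $\kappa$-peak, and let $t$ maximize $\psi_a(t)-\kappa\|t-\tau\|$. Then $t\ne\tau$. Also $t\ne\tau+\pi$, since the function has a convex corner there. Hence $|\psi'_a(t)|=\kappa$, and the Lipschitz bound gives $\|t-\tau\|\ge\kappa/3$. By symmetry take $\tau<t<\tau+\pi$.

List the tour edges having a direction in $[\tau,t]$ as $a_0b_0=ab,\ a_1b_1,\dots,a_mb_m$. Here $a_i-b_i$ has direction $\tau_i$, and $\tau=\tau_0<\dots<\tau_m\le t$. Remove these edges and join $b_i$ to $a_{i+1}$, with $a_{m+1}=a_0$. The result is a 2-regular multigraph, possibly with loops, and each of its cycles contains a new edge.

Now take the even indices $i<m$ in turn, and then the odd ones. Whenever $b_i$ and $b_{i+1}$ lie on different cycles, exchange their new partners, which merges the two cycles. This produces a tour. In it $a_i$ is joined to $b_{j(i)}$, where $j$ is a permutation, $j(0)\ge m-2$, and $|j(i)-i|\le3$ for $i\ge1$.

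We have $|a_i-b_j|\ge\psi_{a_i}(\tau_j)-\psi_{b_j}(\tau_j)$, with equality when $i=j$. The original tour was maximum, so

$$\psi_a(\tau_{j(0)})-\psi_a(\tau)\le\sum_{i\ge1}\big(\psi_{a_i}(\tau_i)-\psi_{a_i}(\tau_{j(i)})\big).$$

Consecutive directions differ by $O(\lambda)$, so $\psi'_{a_i}=O(\lambda)$ between $\tau_i$ and $\tau_{j(i)}$ for $i\ge1$. Also $\sum_{i\ge1}|\tau_i-\tau_{j(i)}|\le6(t-\tau)$. The right side is therefore $O(\lambda)(t-\tau)$.

Finally $t-\tau_{j(0)}=O(\lambda)$, so

$$\psi_a(t)-\psi_a(\tau_{j(0)})=O(\lambda\kappa)=O(\lambda)(t-\tau).$$

For large $C_2$ these bounds contradict $\psi_a(t)-\psi_a(\tau)>\kappa(t-\tau)$.

(ii) Suppose not, and let $t$ maximize $\psi_a(t)-2\kappa\|t-\tau\|$. As before, $|\psi'_a(t)|=2\kappa$ and $\|t-\tau\|\ge\kappa/2$. At the nearest point of $\Gamma$, (4.1) then fails by at least $\kappa^2/2-O(\kappa/n)>0$. So the edge was deleted. ∎

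Given $\theta\in(0,\pi)$, call an edge *early* if its inclination is at most $\theta$, and *late* otherwise. A point is *open* if it has edges of both kinds in $G'$. By Lemma 3.6 there are $O(\log n)$ open points. Put

$$r_0=(\log n)^{-1/4},\qquad k=\lceil(4s+8)\log n/\log\log n\rceil.$$

We treat the points inside and outside radius $r_0$ by different arguments.

**Lemma 5.2.** *Outside a further event of probability $O(n^{-s})$, for every $\theta$ fewer than $k$ points with $|a|\le r_0$ are open.*

**Proof.** Fix one of the $n$ intervals $Y=(t_0,t_0+\pi/n]$, $t_0\in\Gamma$, which may contain $\theta$. Cut the circle at the multiples of $\pi/2$ and at the ends of $Y$ and $Y+\pi$. This gives at most eight disjoint intervals, each open on the left.

For a set $S$ of $k$ sample points, define $p_S$ and $h_S$ from $X\setminus S$ as $p$ and $h$ were defined from $X$. Let $B_S$ be the set of $a\in\mathbb R^2$, $|a|\le r_0$, for which $\langle a,e_t\rangle-h_S(t)$ has either a $3\kappa$-peak in $Y\cup(Y+\pi)$, or $3\kappa$-peaks in two different intervals.

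We claim that $B_S$ always has area $O(\kappa r_0)$. In the first case $|\langle a,e'_{t_0}\rangle-p_S(t_0)|\le3\kappa+2\pi/n$, which confines $a$ to a strip of width $O(\kappa)$.

For the second case fix two intervals $I,I'$. Each has length at most $\pi/2$. The directions of $e_\tau-e_{\tau'}$, for $\tau\in I$ and $\tau'\in I'$, therefore lie within $\pi/4$ of one unit vector $v$. Suppose $a$ has a peak $\tau\in I$ and $a+yv$ has a peak $\tau'\in I'$. Adding the two peak inequalities gives

$$y\langle v,e_\tau-e_{\tau'}\rangle\le6\kappa\|\tau-\tau'\|,$$

so $y\le14\kappa$. Thus the set of points with peaks in both intervals meets each line parallel to $v$ in a set of diameter at most $14\kappa$. The claim follows.

Now suppose that all points of $S$ have $|a|\le r_0$ and are open at one $\theta\in Y$. The median lines of $X\setminus S$ have $|D|\le k+2$, so (5.1) gives $|p_S-p|\le\kappa$. A $2\kappa$-peak with respect to $h$ is therefore a $3\kappa$-peak with respect to $h_S$. By Lemma 5.1(ii), $S\subseteq B_S$.

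For each fixed set of $k$ indices, $B_S$ is independent of the points of $S$. The unconditional probability that $S\subseteq B_S$ for some $S$ and $Y$ is thus at most

$$n\binom nk\,O(\kappa r_0)^k\le n\big(O(\log^{3/4}n)/k\big)^k=n^{-s-1+o(1)}.\qquad∎$$

By (5.3), if $|a|>r_0$ then $I_a$ has length at most $\gamma=C_3n^{-1}\log^{3/2}n$. Call a set *flat* if all lines joining two of its points are within angle $\gamma$ of a common direction.

**Lemma 5.3.** *With probability $1-O(n^{-s})$, no $k$ points of $X$ form a flat set.*

**Proof.** Round the common direction to $\Gamma$ and use it as the $x$-axis. All slopes are then at most $2\gamma$ in absolute value. Order the points by abscissa, with gaps $d_1,\dots,d_{k-1}$ of sum at most $\sqrt2$. Each successive ordinate is confined to an interval of length $4\gamma d_i$. Integrating $\prod4\gamma d_i$ over the gaps bounds the expected number of flat $k$-sets by

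$$n^2\,\frac{(8n\gamma)^{k-1}}{(2k-2)!}=n^{-2s-2+o(1)}.\qquad∎$$

Assume the conclusions of Lemmas 5.2 and 5.3. A point which is not open has 2 or 0 early tour edges, according as its edges in $G'$ are all early or all late. We impose these values, and record degree vectors only on the open points.

**Lemma 5.4.** *For each $\theta$ we can construct, in time $\exp(O(k\log\log\log n))$, a list $\mathcal L(\theta)$ containing the degree vector of the early edges of every maximum tour. Each listed vector has at most $9k$ entries equal to 1.*

**Proof.** For $\alpha\in\{0,\theta,\pi,\theta+\pi\}$, let $P_\alpha$ be the set of points with $|a|>r_0$ and $\alpha\in I_a$. These sets have size $O(\log n)$, and can be maintained during Step C from the sorted endpoints of the $I_a$. Partially order $P_\alpha$ by

$$a\prec b\iff\langle b-a,e'_\phi\rangle>0\ \text{ whenever }|\phi-\alpha|\le\gamma.$$

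Every antichain is flat, and so has fewer than $k$ points.

Orient a maximum tour. For $|a|>r_0$, the directions of $u_a$ and $v_a$ lie in $I_a$, by Lemma 3.3(ii). For $a\in P_\alpha$, call such a vector *high* if its direction is in $(\alpha,\alpha+\gamma]$, and *low* otherwise. A high vector minus a low one is a positive multiple of some $e'_\phi$ with $|\phi-\alpha|\le\gamma$. So for $a\prec b$, (3.4) gives

$$u_a\text{ high}\ \Rightarrow\ v_b\text{ high},\qquad v_a\text{ high}\ \Rightarrow\ u_b\text{ high}.$$

It follows that the points with only $u_a$ high form an antichain, as do those with only $v_a$ high. The points with both vectors high form an upward closed set, which is determined by its antichain of minimal elements.

Twelve antichains, three for each $\alpha$, therefore determine where $u_a$ and $v_a$ lie relative to $0,\theta,\pi,\theta+\pi$, for every $a$ with $|a|>r_0$. This determines the number of early tour edges at $a$. That number can be 1 only if $a$ belongs to one of the eight antichains with exactly one vector high.

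Enumerate all choices of three subsets of size less than $k$ from each $P_\alpha$, together with all degrees in $\{0,1,2\}$ for the open points with $|a|\le r_0$. Discard inconsistent choices and vectors with more than $9k$ ones. The number of choices is at most

$$3^k\big(O(\log n)/k\big)^{12k}=\exp(O(k\log\log\log n)).\qquad∎$$

After each round of Step C, either a maximum tour has been recorded or some stored forest is the early part of a maximum tour. This follows by induction from Lemmas 5.1(i) and 5.4 and the property of thinning.

A forest is stored by its degrees on the open points, the pairing of its path ends, its length, its number of edges and a pointer to its predecessor. Each of the $O(n\log n)$ rounds therefore takes time $\exp(O(k\log\log\log n))$. We have proved

**Theorem 5.5.** *For $n$ independent uniform points in the square, with probability $1-O(n^{-s})$, the Tour Algorithm finds a maximum tour in*

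$$n^{1+O(\log\log\log n/\log\log n)}=n^{1+o(1)}$$

*real operations.*

## 6. A linear-time heuristic and the optimal values

Let $w(t)$ be the length of the chord of $Q$ through 0 in direction $t$. Let $q(t)$ be the imbalance of its line divided by $2nw(t)$. Write $\theta_a$ for the polar angle of $a$, and put $r_1=n^{-1/4}$. The following heuristic joins points in the pattern used in [8], but first corrects their angles.

**Partitioning Heuristic**

*Step A:* Count the points in the $2n$ sectors bounded by $\Gamma$, and compute $q$ on $\Gamma$ by running sums.

*Step B:* If $|a|>r_1$, give $a$ the key $\chi_a=\theta_a-q(t)/|a|$, where $t\in\Gamma$ is nearest to $\theta_a$. Otherwise put $\chi_a=\theta_a$. Sort the keys into the same sectors, and number the points $1,\dots,n$ in cyclic order, arbitrarily within a sector.

*Step C:* Let $m=\lfloor n/2\rfloor$. For the matching $M_H$, join $i$ to $i+m$ for $i\le m$. For the tour $T_H$ with $n$ odd, join each $i$ to $i+m$ modulo $n$. With $n$ even, use the pairs $(1,m+1)$ and $(m,n)$, together with $(i,m+i+1)$ and $(i+1,m+i)$ for $1\le i<m$.

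This takes $O(n)$ time. To analyse it, assume $A_n$ and put

$$\beta=n^{-5/8}\log n,\qquad\Xi=\sum_{a\in X,\ |a|>r_1}\frac{q(\theta_a)^2}{2|a|}.$$

Applying (3.1) to the strip between 0 and $\ell_t$ gives $q(t)=p(t)+O(\beta)$. With (5.2) this yields

$$q(t')=p(t)+O(\beta)\quad\text{whenever }t'-t=O(\delta/r_1). \tag{6.1}$$

Summing over dyadic annuli also gives $\sum_{\rho<|a|\le r}1/|a|=O(nr)$.

Consider first an optimal solution. Its total deficit is the sum of the terms $|a|-\langle a,u_a\rangle$ and $|a|-\langle a,v_a\rangle$. Inner points contribute $O(\rho\log n)$. For an outer point each term is $|a|-\sqrt{|a|^2-y^2}$, where $y\le\delta$ is the distance of the relevant line from 0. Hence outer points with $|a|\le r_1$ contribute $O(nr_1\delta^2)$.

For $|a|>r_1$, (5.1) and (6.1) give $y=|q(\theta_a)|+O(\beta)$. Each term is then $(q(\theta_a)^2+O(\delta\beta))/(2|a|)$. So the optimal total deficit is

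$$2\Xi+O(n\delta\beta). \tag{6.2}$$

Now consider the heuristic. Fix a direction $\alpha$ and write $y_a=\langle a,e'_\alpha\rangle$. For $|a|>r_1$, Taylor's formula gives

$$|a|\sin(\chi_a-\alpha)=y_a-q(\theta_a)\cos(\theta_a-\alpha)+O(\beta).$$

If $|y_a|$ exceeds a large multiple of $\delta$, this has the sign of $y_a-p(\alpha)$. Otherwise $\theta_a$ is within $O(\delta/r_1)$ of $\alpha$ or $\alpha+\pi$, and (6.1) gives

$$|a|\sin(\chi_a-\alpha)=y_a-p(\alpha)+O(\beta). \tag{6.3}$$

Thus a point has its key in $[\alpha,\alpha+\pi)$ exactly when it lies to the left of $\ell_\alpha$, with two kinds of exception. These are points within $O(\beta)$ of $\ell_\alpha$, and points with $|a|\le r_1$ and $y_a=O(\delta)$. By (3.1), every half-circle therefore contains $n/2+O(n\beta)$ keys.

For a large constant $C$, the rectangle

$$\tfrac18\le\langle a,e_\alpha\rangle\le\tfrac14,\qquad C\beta\le y_a-p(\alpha)\le2C\beta$$

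contains at least $Cn\beta/16$ points. By (6.3), their keys lie in $(\alpha,\alpha+20C\beta)$. Since $\alpha$ is arbitrary, these two counts show that points whose numbers differ by $n/2+O(1)$ have keys differing by $\pi+O(\beta)$.

Projecting a heuristic edge $ab$ on the direction $\chi_a$ now gives

$$\Delta(a,b)\le\sum_{c\in\{a,b\}}\tfrac12|c|\,\big(|\theta_c-\chi_c|+O(\beta)\big)^2.$$

Summed over the arcs, this is at most $2\Xi+O(n\delta\beta)$, in agreement with (6.2).

It remains to find the unconditional mean of $\Xi$. Given $a$, the number $2nw(\theta_a)q(\theta_a)$ is a sum of $n-1$ independent fair signs. Hence

$$\mathbb E\,\Xi\to\frac18\int_Q\frac{da}{w(\theta_a)^2|a|}=\frac1{16}\int_0^{2\pi}\max(|\cos t|,|\sin t|)\,dt=\frac{\sqrt2}4.$$

All lengths, and $\Xi$, are always $O(n^{5/4})$, so the failure of $A_n$ contributes $o(1)$ to their means. Also $|a|$ has mean $w^*$ and variance $\frac16-w^{*2}$. The classical central limit theorem for $\sum|a|$ supplies the last part of

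**Theorem 6.1.** *For $n$ independent uniform points in the square ($n$ even for matchings), with probability $1-O(n^{-s})$, each of $L(M_H)$, $L(M_0)$, $\frac12L(T_H)$ and $\frac12L(T_0)$ equals*

$$\sum_{a\in X}|a|-\Xi+O(n^{-1/8}\log^{3/2}n).$$

*Moreover,*

$$\mathbb E\,L(M_0)=nw^*-\frac{\sqrt2}4+o(1),\qquad\mathbb E\,L(T_0)=2nw^*-\frac{\sqrt2}2+o(1).$$

*Both $(L(M_0)-nw^*)/\sqrt n$ and $(\frac12L(T_0)-nw^*)/\sqrt n$ converge in distribution to the normal law with mean 0 and variance $\frac16-w^{*2}$.*

## 7. Conclusions and comments

For uniform points in the square, exact optimization costs only a factor $n^{o(1)}$ more than the asymptotically optimal heuristics of [5]. The failure probabilities are summable. So for an infinite sequence of such points, almost surely both algorithms are exact and meet their time bounds for all sufficiently large $n$.

The guarantees are asymptotic, and we have made no attempt to keep the constants small. On the excluded samples the algorithms may fail, and they do not supply a certificate of optimality. We have counted real operations rather than bit operations.

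The proof uses central symmetry to place the optimal edges near one point, and uniformity to obtain the factor $\frac5{12}<\frac12$ in (3.8). We expect it to extend to uniform points in other centrally symmetric convex regions, but distributions without a centre of symmetry seem to need a new idea. We also leave open whether a maximum matching can be found in linear time, and a maximum tour in time $n(\log n)^{O(1)}$.

## References

[1] A. Barvinok, S.P. Fekete, D.S. Johnson, A. Tamir, G.J. Woeginger and R. Woodroofe, "The geometric maximum traveling salesman problem", *J. ACM* **50**, 641–664 (2003).

[2] P. Baumann, O. Goldschmidt and D.S. Hochbaum, "Solving large-scale maximum weight non-bipartite matching in Euclidean space", arXiv:2611.37997 (2026).

[3] H.L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth", *Inform. and Comput.* **243**, 86–111 (2015).

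[4] S. Caracciolo and C. Vanoni, "Exact cost of the Euclidean maximum traveling salesman problem in one dimension", arXiv:2610.26536 (2026).

[5] M.E. Dyer, A.M. Frieze and C.J.H. McDiarmid, "Partitioning heuristics for two geometric maximization problems", *Oper. Res. Letters* **3**, 267–270 (1984).

[6] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer (1987).

[7] H. Edelsbrunner and E. Welzl, "Constructing belts in two-dimensional arrangements with applications", *SIAM J. Computing* **15**, 271–284 (1986).

[8] S.P. Fekete, H. Meijer, A. Rohe and W. Tietze, "Solving a 'hard' problem to approximate an 'easy' one: heuristics for maximum matchings and maximum traveling salesman problems", *ACM J. Exp. Algorithmics* **7** (2002); arXiv:cs/0212044.

[9] Y. Iwata, T. Ogasawara and N. Ohsaka, "On the power of tree-depth for fully polynomial FPT algorithms", *Proc. STACS* (2018); arXiv:1710.04376, whose numbering we use.

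[10] J. Pach and J. Solymosi, "Halving lines and perfect cross-matchings", *Contemp. Math.* **223**, 245–249 (1999).

[11] A.I. Serdyukov, "An asymptotically exact algorithm for the traveling salesman problem for a maximum in Euclidean space" (in Russian), *Upravlyaemye Sistemy* **27**, 79–87 (1987).

[12] R. Staněk and R. Arustamyan, "A new $O(n\log n)$ approach for the Euclidean maximum weight matching problem", arXiv:2609.07501 (2026).
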